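\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\sh}{{\hat{s}}}
\newcommand{\Wh}{{\hat{W}}}
\newcommand{\Yt}{{\tilde{Y}}}
\newcommand{\yt}{{\tilde{y}}}
\newcommand{\eps}{\epsilon}
\newcommand{\oP}{o_{\mathsf{P}}(1)}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\let\P\relax
\DeclareMathOperator{\P}{\mathsf{P}}

\begin{document}
\title{An Elementary Proof of the Rate-MSE Tradeoff for Regular Finite-Alphabet Channels with a Fixed State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Seo characterized the tradeoff between information rate and normalized mean-squared error (MSE) when one codeword both carries a message and probes a fixed, continuously distributed state of a finite-alphabet channel. His proof draws on the compound channel coding theorem, the asymptotically tight Bayesian Cram\'er-Rao bound, and the asymptotic efficiency of likelihood-based estimators. We give a short proof that imports none of these results. The MSE is bounded from above by comparing the state with a second sample from its posterior. It is bounded from below by an inequality that is affine in the codeword type and can therefore be averaged over the codebook. We make the regularity conditions explicit: a continuous prior density of full support, a continuously differentiable sensing channel, a mutual information continuous in the state, and a quantitative identifiability condition. The last condition cannot be dropped, but it can be relaxed to one that holds whenever the efficiency step of the original proof is valid.
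\end{abstract}
\begin{IEEEkeywords}
Integrated sensing and communication, Fisher information, posterior sampling, van Trees inequality, universal decoding
\end{IEEEkeywords}

\section{Introduction}
In integrated sensing and communication (ISAC), one signal delivers data and measures the environment. The inputs that carry the most data need not be the ones that reveal the most about the environment, so the two tasks compete. For a state that stays fixed during a block, this competition has been studied through detection-error exponents \cite{Chang2023} and through the Bayesian Cram\'er-Rao bound (BCRB) \cite{Xiong2023}.

Seo \cite{Seo2025} determined the tradeoff between the rate and the mean-squared error (MSE) itself; a related problem for MIMO channels is treated in \cite{Yilmaz2025}. His proof, the only one we know for his model, rests on three outside results. The rate is achieved by quantizing the state and applying the compound channel theorem for constant composition codes \cite{CsiszarKorner2011}. The MSE is bounded from below on a constant composition subcode by the asymptotically tight BCRB (ATBCRB) \cite{Aharon2024}. The matching upper bound is the asymptotic efficiency of maximum likelihood (ML) or maximum a posteriori (MAP) estimation. This third result is the deepest, since it requires convergence of second moments averaged over the prior, which is more than asymptotic normality; see \cite{Ibragimov1981}.

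This note proves the same characterization directly. The simplifications and their sources are as follows.
\begin{itemize}
\item \emph{No likelihood is maximized and no limit distribution is computed.} Draw a second state $S'$ from the posterior. The minimum MSE is half the second moment of $S'-S$. To first order, $S'-S$ is the difference of two normalized scores that are conditionally i.i.d., and this gives the sharp constant. The symmetry between $S$ and $S'$ is known as the Nishimori identity (e.g., \cite{Barbier2019}), and the expansion of the score is the one behind Le Cam's one-step estimator \cite[Sec.~5.7]{vanderVaart1998}. We have not seen the two combined for this purpose.

\item \emph{No subcode is extracted.} We use the weighted van Trees inequality, which goes back to \cite{Borovkov1980, Bobrovsky1987}; see also \cite{GillLevit1995}, and \cite{Young2026} for the test statistic in the form used here. Written as a completed square, it is affine in the type, so it averages over any codebook like an input cost. Treating estimation as an input cost is an idea of \cite{Zhang2011}.

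\item \emph{The state is not quantized.} The error probability is an average over the state, so the law of large numbers at each state is enough. Our decoder is a threshold form of standard universal decoding \cite{CsiszarKorner2011}, analyzed through Shtarkov's sum \cite{Shtarkov1987}.

\item \emph{The hypotheses are explicit.} The regularity conditions are not listed in \cite{Seo2025}. We state two local conditions and a global one. Sec.~\ref{sec:eval} shows that the characterization is false under local conditions alone. Cor.~\ref{cor:ui} shows that, given the local conditions, our proof covers every model in which the efficiency step of \cite{Seo2025} holds.
\end{itemize}

\section{Formulation \& Preliminary}
\subsection{Formulation}
The model is that of \cite{Seo2025}. The alphabets $\Xc,\Yc,\tilde{\Yc}$ are finite. A state $S\in\Sc\subset\mathbb{R}$ is drawn once from a density $f$, independently of a uniform message $M\in[1:\lceil 2^{nR}\rceil]$. Given $S=s$ and the codeword $x^n=x^n(M)$, the outputs have distribution
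\begin{align*}
\prod_{i=1}^n V_s(\yt_i|x_i)\,W_s(y_i|x_i),
\end{align*}
where both channels are measurable in $s$. The decoder forms $\hat M(\Yt^n)$. The estimator knows the codeword and forms $\sh=\sh(Y^n|x^n)\in\Sc$. Write
\begin{align*}
P_e^{(n)}:=\P(\hat M\ne M),\qquad \MSE(\sh|x^n):=\E[(\sh-S)^2],
\end{align*}
both of which are averaged over $S$. A pair $(R,\alpha)\in\mathbb{R}_+^2$ is achievable if some sequence of rate-$R$ codes, with codebooks $\Cc^{(n)}$, has $P_e^{(n)}\to0$ and
\begin{align*}
\limsup_{n\to\infty}\max_{x^n\in\Cc^{(n)}} n\,\MSE(\sh|x^n)\le\alpha .
\end{align*}
The closure of the set of achievable pairs is denoted by $\Rc$.

Let $I_s(p)$ be the mutual information, in bits, across $V_s$ with input distribution $p$. As in \cite{Seo2025}, $I_s(p)$ is assumed throughout to be continuous in $s$. For two channels from $\Xc$ to $\Yc$, let
\begin{align*}
d(W,W'):=\max_{x,y}\big|\sqrt{W(y|x)}-\sqrt{W'(y|x)}\big| .
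\end{align*}
The regularity conditions refer to an open set $\Oc\subset\Sc$ that is dense in $\Sc$ and has probability one, typically the interior of $\Sc$.
\begin{itemize}
\item[(A1)] The density $f$ is continuous and positive on $\Oc$.
\item[(A2)] On each component of $\Oc$, each map $s\mapsto W_s(y|x)$ is continuously differentiable and is either positive or identically zero.
\item[(A3)] There are $\eta>0$ and $K:\Oc\to[0,\infty)$ such that $\E[K(S)^{2+\eta}]<\infty$ and, for all $s,t\in\Oc$,
\begin{align*}
|s-t|\le\big(K(s)+K(t)\big)\,d(W_s,W_t).
\end{align*}
\end{itemize}
Condition (A3) is a quantitative form of identifiability, written as in Haj{\l}asz's pointwise inequality \cite{Hajlasz1996}. It holds for every smooth, identifiable, nondegenerate family on a compact interval, and it also allows unbounded states (Sec.~\ref{sec:eval}). Fixing $t$ in (A3) shows that $\E[S^2]<\infty$.

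\subsection{Preliminary}
A dot denotes the derivative in $s$, and integrals are over $\Oc$. Let $\ell_s:=\dot W_s/W_s$, with $\ell_s:=0$ where $W_s$ vanishes. Then $\sum_y W_s(y|x)\ell_s(y|x)=0$ for every $x$. The Fisher information of the letter $x$ and its average under $p$ are
\begin{align*}
J_x(s)&:=\sum_y W_s(y|x)\ell_s(y|x)^2,\\
J_p(s)&:=\sum_x p(x)J_x(s).
\end{align*}
Fix a word $x^n$ of type $p_n$. Its score $L(s):=\sum_{i}\ell_s(Y_i|x_i)$ satisfies
\begin{align}
\E[L(S)\,|\,S]=0,\qquad \E[L(S)^2\,|\,S]=nJ_{p_n}(S). \label{eq:score}
\end{align}
We need two second-moment identities, one for each direction of the proof.

First, let $S'$ be drawn from the posterior of $S$ given $Y^n$, so that $S$ and $S'$ are i.i.d.\ given $Y^n$. Then $(S',Y^n)$ has the same law as $(S,Y^n)$. For square-integrable $G=g(S,Y^n)$ and $G'=g(S',Y^n)$,
\begin{align}
\E[(G-G')^2]=2\E[\Var(G\,|\,Y^n)]\le 2\E[G^2]. \label{eq:replica}
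\end{align}

Second, let $q$ be a \emph{weight}, by which we mean a nonnegative, continuously differentiable function with compact support in $\Oc$. Set $T:=(\dot q(S)+q(S)L(S))/f(S)$. For any estimator, integration by parts gives
\begin{align*}
\E[(\sh-S)T]=\sum_{y^n}\int(\sh-s)\frac{\partial}{\partial s}\big(q(s)W_s^n(y^n|x^n)\big)ds=\int q,
\end{align*}
and \eqref{eq:score} gives $\E[T^2]=\int(\dot q^2+nq^2J_{p_n})/f$. Expanding a square, we obtain
\begin{align}
0&\le\E\big[\big(\sqrt n(\sh-S)-T/\sqrt n\big)^2\big] \nonumber\\
&=n\,\MSE(\sh|x^n)-\int\Big(2q-\frac{q^2J_{p_n}}{f}\Big)+\frac1n\int\frac{\dot q^2}{f}. \label{eq:square}
\end{align}

\section{Main Result}
With the convention $1/0=\infty$, define
\begin{align*}
C(p):=\inf_{s\in\Sc}I_s(p),\qquad A(p):=\E\Big[\frac1{J_p(S)}\Big].
\end{align*}
In \cite{Seo2025} these quantities are written $\min_s I(X;\Yt)$ and $\E_S[\E_X^{-1}[J_{\mathsf{D},X}(S)]]$.

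\begin{theorem}[{\cite[Thm.~1]{Seo2025}}] \label{thm:main}
Under (A1)--(A3), a pair $(R,\alpha)\in\mathbb{R}_+^2$ belongs to $\Rc$ if and only if some distribution $p$ on $\Xc$ satisfies
\begin{align*}
R\le C(p),\qquad \alpha\ge A(p).
\end{align*}
\end{theorem}

The converse does not use (A3). Below, $\oP$ denotes a term that tends to zero in probability, and $\|\cdot\|$ is the $L^2$ norm.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
\textbf{Achievability:} Mix $p$ with the uniform distribution, giving the latter weight $\eps$. The mixture $p'$ has $C(p')\ge(1-\eps)C(p)$ by concavity, and $A(p')\le A(p)/(1-\eps)$. Since $\Rc$ is closed, it suffices to achieve $(R,A(p))$ when $p$ has full support, $A(p)<\infty$, and either $R=0$ or $R<C(p)$.

\emph{Rate.} Call a word typical if its type is within $n^{-1/3}$ of $p$ in every coordinate. We find reliable codes consisting of typical words. If $R=0$, one word is enough. Otherwise fix $R<R'<C(p)$ and draw all codeword letters i.i.d.\ from $p$. Let $B_s(x|\yt)$ be the backward channel of $p(x)V_s(\yt|x)$, and set
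\begin{align*}
\Lambda(x^n,\yt^n):=\sup_{s\in\Sc}\frac{B_s^n(x^n|\yt^n)}{p^n(x^n)} .
\end{align*}
The decoder looks for a unique message whose codeword has $\Lambda\ge2^{nR'}$.

Given $S=s$, the value of $\frac1n\log_2\Lambda$ at the transmitted word is at least an i.i.d.\ average with mean $I_s(p)>R'$. The probability that this word fails the test thus vanishes for each $s$, and by dominated convergence it vanishes on average over $S$. Any other codeword $X^n$ is independent of $\Yt^n$, and for every $\yt^n$,
\begin{align*}
\E[\Lambda(X^n,\yt^n)]=\sum_{x^n}\sup_s B_s^n(x^n|\yt^n)\le(n+1)^{|\Xc||\tilde{\Yc}|}.
\end{align*}
Indeed, the $N$ words having a given joint type with $\yt^n$ are equally likely under every $B_s^n(\cdot|\yt^n)$, so each contributes at most $1/N$. By Markov's inequality and the union bound, some wrong word passes with probability at most $(n+1)^{|\Xc||\tilde{\Yc}|}2^{-n(R'-R)}\to0$.

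Count it as an error, too, when the transmitted word is atypical; this has vanishing probability by Chebyshev's inequality. Fix codebooks whose total error probability vanishes. Replace their atypical words by typical ones and leave the decoders unchanged. Those messages were already counted as errors, so $P_e^{(n)}\to0$.

\emph{MSE.} Let $\sh$ be the posterior mean.\footnote{It lies in $\Sc$ if $\Sc$ is an interval. In general, when it falls outside $\Sc$, output a point of $\Sc$ whose conditional MSE is at most that of $S'$. This adds at most $\E[\Delta^2\mathbf{1}\{\sh\notin\Sc\}]$ to $n\,\MSE$. That term vanishes by \eqref{eq:ui}, because $\sh-S=\oP$ and $S$ lies in the open set $\Oc$.} Let $x^n$ be the codeword with the largest MSE, so that its type $p_n$ tends to $p$. With $S'$ as in \eqref{eq:replica}, put
\begin{align*}
\Delta:=\sqrt n(S'-S),\quad U:=\frac{L(S)}{\sqrt nJ_p(S)},\quad U':=\frac{L(S')}{\sqrt nJ_p(S')}.
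\end{align*}
Here $J_p(S)>0$ almost surely, as $A(p)<\infty$. From \eqref{eq:score} and \eqref{eq:replica},
\begin{align}
\|\Delta\|^2&=2n\,\MSE(\sh|x^n), \label{eq:delta}\\
\|U-U'\|^2&\le2\E\Big[\frac{J_{p_n}(S)}{J_p(S)^2}\Big]\le2A(p)\max_x\frac{p_n(x)}{p(x)}. \label{eq:u}
\end{align}
We claim that, for large $n$,
\begin{gather}
\Delta^2\text{ is uniformly integrable}, \label{eq:ui}\\
\Delta=U-U'+\oP. \label{eq:lin}
\end{gather}
These claims finish the argument. For any $\eps>0$,
\begin{align*}
\|\Delta\|\le\|U-U'\|+\eps+\big\|\Delta\,\mathbf{1}\{|\Delta-U+U'|>\eps\}\big\|,
\end{align*}
and the last term vanishes by \eqref{eq:ui} and \eqref{eq:lin}. Then \eqref{eq:delta} and \eqref{eq:u} give $\limsup_n n\,\MSE(\sh|x^n)\le A(p)$.

To prove \eqref{eq:ui}, let $\Wh(y|x)$ be the fraction of the positions with $x_i=x$ at which $Y_i=y$. Set $H:=\sqrt n\,d(\Wh,W_S)$ and $H':=\sqrt n\,d(\Wh,W_{S'})$, which have the same law. Given $S$, each entry of $\Wh$ is a binomial proportion. The Chernoff bound, together with $D(a\|b)\ge(\sqrt a-\sqrt b)^2$ for the binary divergence in nats, gives (cf.\ \cite{Okamoto1959})
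\begin{align*}
\P(H\ge u)\le2|\Xc||\Yc|\exp\big(-u^2\min_x p_n(x)\big).
\end{align*}
Thus every moment of $H$ and $H'$ stays bounded. By (A3) and the triangle inequality,
\begin{align*}
|\Delta|\le\big(K(S)+K(S')\big)(H+H').
\end{align*}
H\"older's inequality now bounds $\E[|\Delta|^{2+\eta/2}]$ uniformly in $n$, which implies \eqref{eq:ui}.

To prove \eqref{eq:lin}, suppress the arguments $x,y$ and note that $L(t)=n\sum_{x,y}p_n(\Wh-W_t)\ell_t$ for all $t\in\Oc$. Subtracting the cases $t=S$ and $t=S'$ gives
\begin{align*}
J_p(S)U-J_p(S')U'&=\sum_{x,y}p_n\sqrt n(W_{S'}-W_S)\ell_S\\
&\quad+\sum_{x,y}p_n\sqrt n(\Wh-W_{S'})(\ell_S-\ell_{S'}).
\end{align*}
The variables $\Delta$, $H'$, and $U'$ are bounded in $L^2$, and the law of $S$ does not depend on $n$. In particular $S'-S=\oP$. With probability as close to one as we wish, the segment from $S$ to $S'$ therefore lies, for large $n$, in a fixed compact subset of $\Oc$. There $\dot W$, $\ell$, and $J_p$ are bounded and uniformly continuous. Hence the first sum is
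\begin{align*}
\Delta\sum_{x,y}p\,\dot W_S\ell_S+\oP=J_p(S)\Delta+\oP .
\end{align*}
The second sum is $\oP$ because $\sqrt n|\Wh-W_{S'}|\le2H'$, and the left side is $J_p(S)(U-U')+\oP$. Dividing by $J_p(S)$ yields \eqref{eq:lin}.

\textbf{Converse:} Let $(R,\alpha)\in\Rc$. By a diagonal argument, there are codes along a sequence of lengths $n\to\infty$ with rates $R_n\to R$, error probabilities $P_e^{(n)}\to0$, and $\max_{x^n\in\Cc^{(n)}}n\,\MSE(\sh|x^n)\le\alpha+o(1)$. Let $\bar p_n$ be the codeword type averaged over the messages. Passing to a subsequence, assume $\bar p_n\to p$.

\emph{Rate.} Let $P_e^{(n)}(s)$ be the error probability given $S=s$. By Fano's inequality, memorylessness, and the concavity of $I_s$,
\begin{align*}
R_n-I_s(\bar p_n)\le R_nP_e^{(n)}(s)+1/n .
\end{align*}
Take positive parts and average over $S$. Fatou's lemma gives $\E[(R-I_S(p))^+]=0$. By (A1), $R\le I_s(p)$ on a dense subset of $\Sc$, and continuity in $s$ gives $R\le C(p)$.

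\emph{MSE.} Average \eqref{eq:square} over the messages. This replaces $p_n$ by $\bar p_n$, since $J_{p_n}$ is linear in $p_n$. Letting $n\to\infty$, we get, for every weight $q\le f/J_p$,
\begin{align*}
\alpha\ge\int\Big(2q-\frac{q^2J_p}{f}\Big)\ge\int q .
\end{align*}
The function $f/J_p:\Oc\to(0,\infty]$ is continuous, so it is an increasing limit of weights. Monotone convergence gives $\alpha\ge\int f/J_p=A(p)$.
\end{IEEEproof}

Condition (A3) served only to obtain $\E[S^2]<\infty$ and \eqref{eq:ui}. This lets us compare our hypotheses with those of \cite{Seo2025}, where the regularity conditions are taken to ensure $n\,\MSE\to A(p)$ for the ML or MAP estimator. Call a sequence of words \emph{admissible} if its types converge to a full-support $p$ with $A(p)<\infty$.

\begin{corollary} \label{cor:ui}
Assume (A1) and (A2). Thm.~\ref{thm:main} remains true with (A3) replaced by the following condition: along every admissible sequence, some estimators make $n(\sh-S)^2$ uniformly integrable for large $n$. Moreover, any estimators with $n\,\MSE(\sh|x^n)\to A(p)$ along an admissible sequence have this property.
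\end{corollary}
\begin{IEEEproof}
The condition gives $\E[S^2]<\infty$, since $\sh$ takes finitely many values. It also gives \eqref{eq:ui}, since $|\Delta|\le\sqrt n|\sh-S|+\sqrt n|\sh-S'|$ and the two terms have the same law.

Now suppose that $n\,\MSE(\sh|x^n)\to A(p)$. For a weight $q\le f/J_p$, \eqref{eq:square} gives
\begin{align*}
\limsup_{n\to\infty}\big\|\sqrt n(\sh-S)-T/\sqrt n\big\|^2\le A(p)-\int q,
\end{align*}
and the right side can be made arbitrarily small. For fixed $q$, the sequence $T/\sqrt n$ is bounded in $L^4$, because given $S$ in the support of $q$, the score $L(S)$ is a sum of independent, centered, uniformly bounded terms. So $\sqrt n(\sh-S)$ is approximated arbitrarily well in $L^2$ by $L^4$-bounded sequences, and its square is uniformly integrable.
\end{IEEEproof}

\section{Evaluation on Examples} \label{sec:eval}
We check (A3) in two settings and then show that it cannot simply be removed. The Gaussian-output illustration in \cite{Seo2025} lies outside the finite-alphabet model of the theorem and is not treated here.

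\emph{Compact state interval.} Let $\Sc$ be a compact interval. Suppose that $s\mapsto W_s$ is one-to-one and continuously differentiable on $\Sc$, and that the array $\dot W_s$ is never zero. The ratio $\max_{x,y}|W_s-W_t|/|s-t|$ extends to a continuous positive function on $\Sc^2$, so it is at least some $c>0$. Since $|W_s-W_t|\le2d(W_s,W_t)$ entrywise, (A3) holds with $K=1/c$ for every prior.

\emph{Gaussian state, one-bit sensor.} Let $\Xc=\{0,1\}$, $\Yt_i=x_i$, and $Y_i=\mathbf{1}\{x_iS+Z_i>0\}$, where $S\sim\mathcal{N}(0,\sigma^2)$ and the $Z_i$ are independent standard normal variables. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. With $\tau=p(1)$, we have $C(p)=H_2(\tau)$, the binary entropy, and
\begin{align*}
A(p)=\frac{\kappa}{\tau},\qquad \kappa:=\E\Big[\frac{\Phi(S)(1-\Phi(S))}{\phi(S)^2}\Big].
\end{align*}
The ratio in $\kappa$ is asymptotic to $1/(|s|\phi(s))$ as $|s|\to\infty$, so $\kappa<\infty$ exactly when $\sigma<1$. To check (A3), let $g:=\sqrt\Phi-\sqrt{1-\Phi}$, so that $|g(s)-g(t)|\le2d(W_s,W_t)$. The bound $\min\{\Phi(s),1-\Phi(s)\}\le e^{-s^2/2}$ gives $\dot g(s)\ge e^{-s^2/4}/(2\sqrt{2\pi})$. We may therefore take $K(s)=4\sqrt{2\pi}\,e^{s^2/4}$, which has a finite moment of order above two whenever $\sigma<1$. For all such $\sigma$,
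\begin{align*}
\Rc=\bigcup_{0<\tau\le1}\{(R,\alpha):0\le R\le H_2(\tau),\ \alpha\ge\kappa/\tau\}.
\end{align*}
For $\sigma\ge1$, the converse shows that $\Rc$ is empty.

\emph{Phase ambiguity.} Let $\Sc=[0,2]$, let $f$ be any smooth density that is positive on $(0,2)$, and for every $x$ let
\begin{align*}
W_s(y|x)=\tfrac13+\tfrac16\cos\big(2\pi(s-y/3)\big),\qquad y\in\{0,1,2\}.
\end{align*}
This channel is positive and analytic, and $J_p\ge\pi^2/3$, so $A(p)$ is finite. However, $W_s=W_{s+1}$, and $(\sh-s)^2+(\sh-s-1)^2\ge\frac12$. Hence every estimator satisfies, for every $n$,
\begin{align*}
\MSE(\sh|x^n)\ge\frac12\int_0^1\min\{f(s),f(s+1)\}\,ds>0 .
\end{align*}
So $\Rc$ is empty, and any proof of the characterization needs a global hypothesis in addition to the local Cram\'er-Rao conditions.

\section{Conclusion}
We have given an elementary proof of Seo's rate-MSE region for finite-alphabet channels under explicit regularity conditions. The rate bounds need only random coding and Fano's inequality. The MSE bounds come from two second-moment identities, one for a pair of posterior samples and one for a weighted score. These take the place of the efficiency theory of ML estimation and of the ATBCRB, and neither direction requires constant composition codes.

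\end{document}
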